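\documentclass[twoside]{article}

\usepackage[USenglish]{babel}
\usepackage{amsmath,amssymb,amsthm,dsfont,cite}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\openone}{\mathds{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\sg}{\boldsymbol{\sigma}}
\newcommand{\ms}{\boldsymbol{\tau}}
\newcommand{\Gu}{G_{\mathrm{unif}}}
\newcommand{\Gm}{G_{\max\min}}

\newtheorem{lmm}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\begin{document}

\centerline{\bf The value of the prior in adversarial guesswork}

\vspace*{0.2truein}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
  We ask by how much the sender of a classical-quantum channel can
  raise the expected number of guesses of the receiver by choosing
  the prior adversarially rather than uniformly. For qubit channels,
  and for channels with commuting outputs in any dimension $d$, we
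  prove that the optimal bound on the ratio is $(1+\sqrt{d})/2$, and
  we determine the closure of the joint range of the two normalized
  guessworks. In particular, on any qubit channel the uniform prior
  secures at least $82.8\%$ of the adversarial guesswork. For
  arbitrary $d$-dimensional channels, the optimal bound is the same up
  to an additive term $O(\ln d/\sqrt{d})$. No symmetry is assumed, and
  the number of inputs is arbitrary.
\end{abstract}

\section{Introduction}

Consider the guessing game~\cite{Mas94, Ari96, Boz97, Sun07} with
quantum side information~\cite{CCWF15, HKDW22, DBK22, DBK21, Dal23}.
Alice draws a value $m$ from a finite alphabet $\M$ and sends Bob a
state $\sg(m)$. Bob knows the classical-quantum (c-q) channel $\sg$ and
the prior. He measures the state and then names values, one after the
other, until he hits $m$. His expected number of queries is the
guesswork. In the adversarial game of Avirmed, Niinomi, and
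Dall'Arno~\cite{AND23}, Alice selects the prior so as to make the
guesswork as large as possible.

This freedom can be useful to her. Take $\M=\{1,2,3,4\}$, with the
first three values encoded in $|0\rangle$ and the last one in
$|1\rangle$. Under the uniform prior Bob needs $7/4$ queries on
average. If Alice never draws the last value, and draws the others
uniformly, he needs $2$.

How much can the choice of the prior be worth? It is worth nothing if
the channel has a transitive symmetry~\cite{AND23}. This is how the
adversarial guessworks in Ref.~\cite{AND23} are obtained, since the
methods available for general qubit channels~\cite{DBK22, DBK21, Dal23,
AND23} require a uniform prior. For a channel without symmetry, those
methods give only a lower bound. In the other direction, a
$d$-dimensional system cannot shorten the search by more than a factor
$d$, so Alice gains at most that factor. We are not aware of a better
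bound in terms of the dimension in the literature.

The corresponding question for mutual information is well known. The
uniform prior attains at least $94.2\%$ of the capacity of any
classical channel with two inputs~\cite{MR91, SF04}, but the guarantee
deteriorates as the input alphabet grows. For the guesswork we find
guarantees that depend only on the output. Unknown priors were also
considered in Ref.~\cite{Sun07}, where the quantity of interest is
Bob's redundancy rather than Alice's gain.

In this work we define the adversarial gain
(Section~\ref{sec:formalization}) and first study it in arbitrary
dimension (Section~\ref{sec:arbitrary}). We derive the optimal
trade-off between the uniform and the adversarial guesswork for a
measurement with a given number of outcomes
(Theorem~\ref{thm:tradeoff}). This settles the problem for commuting
channels, for which the supremum of the gain is $(1+\sqrt d)/2$
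(Corollary~\ref{cor:commuting}). A second argument, which applies to
any measurement, shows that non-commuting channels can exceed this
value at most by $O(\ln d/\sqrt d)$ (Theorem~\ref{thm:general}). That
argument uses only the leakage of the channel, and in terms of the
leakage its logarithmic correction is exact (Theorem~\ref{thm:log}).

We then turn to qubits (Section~\ref{sec:qubit}), for which the optimal
trade-off holds without commutativity (Corollary~\ref{cor:qubit}).
Hence the algorithms for the uniform prior determine the adversarial
guesswork of every qubit channel within a factor $(1+\sqrt2)/2$.
Section~\ref{sec:conclusion} describes what remains open.

\section{Formalization}
\label{sec:formalization}

Our notation is adapted from Ref.~\cite{AND23}. The cost is always the
number of queries, except in one example at the end of
Section~\ref{sec:qubit}.

For any finite set $\M$ and any finite-dimensional Hilbert space $\HH$,
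we write $N:=|\M|$ and $d:=\dim\HH$. The set $\mathcal{C}(\M,\HH)$ of
c-q channels consists of the maps from $\M$ to density operators on
$\HH$. A prior is a probability distribution on $\M$, and a numbering
is a bijection $\mathbf{n}:\{1,\dots,N\}\to\M$. For any finite set
$\Y$, the set $\mathcal{P}(\Y,\HH)$ of measurements consists of the
maps $\ms$ from $\Y$ to positive semidefinite operators such that
$\sum_y\ms(y)=\openone$.

A channel $\sg$ and a measurement $\ms$ determine the probabilities
\begin{align*}
  w_y(m) := \Tr\left[\sg(m)\,\ms(y)\right].
\end{align*}
If Bob performs $\ms$ and then picks the best numbering for the outcome
he has seen, his guesswork under prior $p$ is
\begin{align*}
  G(p,\sg|\ms) := \sum_{y\in\Y}\min_{\mathbf{n}}\sum_{t=1}^{N}
  t\;p_{\mathbf{n}(t)}\,w_y(\mathbf{n}(t)).
\end{align*}
The minimum guesswork is $G_{\min}(p,\sg):=\min_{\ms}G(p,\sg|\ms)$.
Outcomes leading to the same numbering can be merged, so the minimum is
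attained and agrees with the definition in Ref.~\cite{AND23}. The
uniform guesswork, the maximin guesswork, and the \emph{adversarial
gain} are given by
\begin{align*}
  \Gu(\sg) &:= G_{\min}(N^{-1},\sg),\\
  \Gm(\sg) &:= \max_p G_{\min}(p,\sg),\\
  A(\sg) &:= \Gm(\sg)/\Gu(\sg).
\end{align*}

A list of $g$ equally likely values has guesswork $(g+1)/2$, so $2G-1$
is an effective list size. For any channel $\sg$ and any measurement
$\ms$ we set
\begin{align*}
  U := 2G(N^{-1},\sg|\ms)-1, \qquad
  V := 2\max_p G(p,\sg|\ms)-1,
\end{align*}
so that $1\le U\le V$. The normalized guessworks of the channel are
\begin{align*}
  \alpha(\sg) := \frac{2\Gu(\sg)-1}{N},\qquad
  \beta(\sg) := \frac{2\Gm(\sg)-1}{N}.
\end{align*}
Bob is free to keep his measurement when the prior changes. Therefore,
if $\ms$ attains $\Gu(\sg)$, then
\begin{align}
  \label{eq:transfer}
  U = N\alpha(\sg) \le N\beta(\sg) \le V, \qquad
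  A(\sg)\le\frac{V+1}{U+1}\le\frac VU.
\end{align}

The \emph{leakage} of a channel is
\begin{align*}
  L(\sg) := \sup_{\ms}\sum_{y}\max_{m}w_y(m).
\end{align*}
This is $N$ times the optimal probability of guessing a uniform value
at the first attempt. For classical channels, its logarithm is the
maximal leakage~\cite{IWK20}. From $w_y(m)\le\Tr[\ms(y)]$ one gets the
standard bounds $1\le L(\sg)\le d$.

We call a channel commuting if its states commute pairwise. In that
case the statistics of any measurement are a classical post-processing
of those of the measurement in a common eigenbasis. The latter
measurement thus attains $L(\sg)$, as well as $G_{\min}(p,\sg)$ for
every $p$.

\section{Main results}

\subsection{Arbitrary dimensional case}
\label{sec:arbitrary}

We begin by writing the guesswork as a sum over pairs of values. This
is a familiar device in the classical theory (compare
Refs.~\cite{Boz97, BS18}). For any weights $x:\M\to[0,\infty)$, let
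\begin{align*}
  \phi_x(i,j) := \sum_{y}\min\{x_iw_y(i),\,x_jw_y(j)\},\qquad
  \Phi(x) := \sum_{i,j\in\M}\phi_x(i,j).
\end{align*}
Sums over pairs always run over ordered pairs, including $i=j$. The
function $\Phi$ is continuous, concave, and positively homogeneous. For
unit weights we write
\begin{align*}
  a(i,j):=\sum_y\min\{w_y(i),w_y(j)\}.
\end{align*}

\begin{lmm}[Overlaps]
  \label{lmm:overlaps}
  For any c-q channel $\sg\in\mathcal{C}(\M,\HH)$, any measurement
  $\ms\in\mathcal{P}(\Y,\HH)$, and any prior $p$, one has
  $2G(p,\sg|\ms)-1=\Phi(p)$. In particular,
  \begin{align*}
    NU=\sum_{i,j}a(i,j),\qquad V=\max_p\Phi(p).
  \end{align*}
  Moreover, for any weights $x$ and any $i,j$ with $x_i\ge x_j$,
  \begin{align}
    \label{eq:pair}
    \phi_x(i,j)\le x_j,\qquad \phi_x(i,j)\le x_i\,a(i,j).
  \end{align}
\end{lmm}

\begin{proof}
  For each outcome $y$, an optimal numbering lists the numbers
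  $p_mw_y(m)$ in non-increasing order $c_1\ge\dots\ge c_N$. Exactly
  $2t-1$ ordered pairs have $t$ as their larger index, so
  $\sum_{s,t}\min\{c_s,c_t\}=\sum_t(2t-1)c_t$. Summing over $y$ proves
  the first claim. For Eq.~\eqref{eq:pair}, bound each term of
  $\phi_x(i,j)$ by $x_jw_y(j)$ and by $x_i\min\{w_y(i),w_y(j)\}$,
  respectively.
\end{proof}

Both of our bounds on the gain will follow from the next computation.

\begin{lmm}[Ratio]
  \label{lmm:ratio}
  For any positive $N,U,V$ and any $D\ge1$, let $\eta:=V/(1+\sqrt D)$.
  If
  \begin{align}
    \label{eq:tangent}
    NU\ge V^2+2\eta(N-V)-(D-1)\eta^2,
  \end{align}
  then $V/U\le(1+\sqrt D)/2$.
\end{lmm}

\begin{proof}
  The right hand side of Eq.~\eqref{eq:tangent} equals
  $2\eta N+(V-\eta)^2-D\eta^2=2\eta N$. Hence $U\ge2\eta$.
\end{proof}

We can now state the trade-off. Its proof compresses the game into a
symmetric matrix indexed by the outcomes. The trace of this matrix is
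$N$, its largest eigenvalue dominates Alice's payoff, and its
Hilbert--Schmidt norm is controlled by the uniform guesswork.

\begin{thm}[Trade-off]
  \label{thm:tradeoff}
  For any c-q channel $\sg\in\mathcal{C}(\M,\HH)$ and any measurement
  $\ms\in\mathcal{P}(\Y,\HH)$ with $k:=|\Y|\ge2$ outcomes, one has
  $U\ge N/k$ and
  \begin{align}
    \label{eq:tradeoff}
    V^2+\frac{(N-V)^2}{k-1}\le NU.
  \end{align}
  Consequently, $V/U\le(1+\sqrt k)/2$.
\end{thm}

\begin{proof}
  Fix a strictly positive prior $p$, and let $v\in\mathbb{R}^{\M}$ be
  the unit vector with entries $\sqrt{p_i}$. For each outcome $y$,
  define the $N\times N$ matrix
  \begin{align*}
    C_y(i,j):=\frac{\min\{p_iw_y(i),\,p_jw_y(j)\}}{\sqrt{p_ip_j}}.
  \end{align*}
  It is the Gram matrix of the functions
  $p_i^{-1/2}\mathbf{1}_{[0,\,p_iw_y(i)]}$ in $L^2(\mathbb{R})$, hence
  positive semidefinite. Let
  \begin{align*}
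    b_y:=\frac{C_yv}{\sqrt{v^TC_yv}},
  \end{align*}
  with $b_y:=0$ if the denominator vanishes. The Cauchy--Schwarz
  inequality for the form $C_y$ and the definition of $b_y$ give
  \begin{align}
    \label{eq:rankone}
    b_yb_y^T\preceq C_y,\qquad
    \sum_y(b_y^Tv)^2=\sum_yv^TC_yv=\Phi(p).
  \end{align}
  Define the real symmetric $k\times k$ matrix $K$ by
  \begin{align*}
    K_{yy}:=\Tr C_y=\sum_iw_y(i),\qquad
    K_{yz}:=b_y^Tb_z\quad(y\ne z).
  \end{align*}
  Clearly $\Tr K=N$.

  Let us bound the largest eigenvalue $\lambda$ of $K$ from below.
  Since $\Tr C_y\ge\|b_y\|^2$, the matrix $K$ is the Gram matrix of the
  vectors $b_y$ plus a non-negative diagonal matrix. That Gram matrix
  has the same largest eigenvalue as $\sum_yb_yb_y^T$. By
  Eq.~\eqref{eq:rankone}, it follows that $\lambda\ge\Phi(p)$. Also,
  $\lambda\ge\Tr K/k=N/k$.

  Let us now bound $\Tr K^2$ from above. For any $y$ and $z$ we claim
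  that
  \begin{align}
    \label{eq:entry}
    K_{yz}^2\le\sum_{i,j}\min\{w_y(i)w_z(j),\;w_y(j)w_z(i)\}.
  \end{align}
  For $y=z$ this is an identity. For $y\ne z$, Eq.~\eqref{eq:rankone}
  gives
  \begin{align*}
    K_{yz}^2=\Tr\left[b_yb_y^T\,b_zb_z^T\right]
    \le\Tr\left[C_yC_z\right]=\sum_{i,j}C_y(i,j)\,C_z(i,j).
  \end{align*}
  Bounding the minimum in $C_y(i,j)$ by its first argument, and that in
  $C_z(i,j)$ by its second, we get $C_y(i,j)C_z(i,j)\le w_y(i)w_z(j)$.
  Notice that the prior has canceled. The opposite choice gives the
  bound $w_y(j)w_z(i)$, and Eq.~\eqref{eq:entry} follows. A sum of
  minima is at most the minimum of the sums, and $\sum_zw_z(\cdot)=1$.
  Summing Eq.~\eqref{eq:entry} over $z$ and then over $y$ thus yields
  \begin{align*}
    \Tr K^2\le\sum_{i,j}\sum_y\min\{w_y(i),w_y(j)\}=NU.
  \end{align*}

  We conclude with the usual trace bound on
  eigenvalues~\cite{WS80}. The other $k-1$ eigenvalues of $K$ sum to
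  $N-\lambda$, so
  \begin{align*}
    NU\ge\Tr K^2\ge f(\lambda),\qquad
    f(s):=s^2+\frac{(N-s)^2}{k-1}.
  \end{align*}
  The function $f$ has minimum $N^2/k$ at $s=N/k$ and increases for
  $s\ge N/k$. Hence $U\ge N/k$ and $NU\ge f(\max\{\Phi(p),N/k\})$. By
  continuity the last inequality holds for all priors. Choosing one
  with $\Phi(p)=V\ge U\ge N/k$ proves Eq.~\eqref{eq:tradeoff}.

  Finally, $(N-V)^2/(k-1)\ge2\eta(N-V)-(k-1)\eta^2$ for every real
  $\eta$, so Lemma~\ref{lmm:ratio} applies with $D=k$.
\end{proof}

The following corollary shows that the trade-off cannot be improved.
For any $d\ge2$, let
\begin{align*}
  \mathcal{R}_d:=\left\{(\alpha,\beta)\;\Big|\;
  \frac1d\le\alpha\le\beta,\quad
  \beta^2+\frac{(1-\beta)^2}{d-1}\le\alpha\right\}.
\end{align*}

\begin{cor}[Commuting case]
  \label{cor:commuting}
  For any $d\ge2$ and any $d$-dimensional c-q channel $\sg$ whose
  uniform guesswork is attained by a measurement with at most $d$
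  outcomes, in particular for any commuting channel, one has
  \begin{align*}
    (\alpha(\sg),\beta(\sg))\in\mathcal{R}_d,\qquad
    A(\sg)\le\frac{1+\sqrt d}2.
  \end{align*}
  Over commuting $d$-dimensional channels with arbitrary finite
  alphabets, the pairs $(\alpha(\sg),\beta(\sg))$ are dense in
  $\mathcal{R}_d$, and the supremum of $A(\sg)$ is $(1+\sqrt d)/2$.
\end{cor}

\begin{proof}
  Add null effects if necessary, so that $k=d$. The first part then
  follows from Theorem~\ref{thm:tradeoff}, Eq.~\eqref{eq:transfer}, and
  the monotonicity of $f$ on $[N/d,\infty)$.

  For the second part, split $\M$ into classes of sizes
  $n_1\ge n_2=\dots=n_d\ge1$, and encode class $c$ in the state
  \begin{align*}
    (1-\epsilon)|c\rangle\langle c|+\epsilon\,\openone/d,
    \qquad 0\le\epsilon\le1.
  \end{align*}

  Consider first $\epsilon=0$. Then $NU=\sum_cn_c^2$. A class of total
  probability $\mu_c$ contributes at most $n_c\mu_c$ to $\Phi(p)$, with
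  equality if $p$ is constant on it, so $V=n_1$. Thus
  Eq.~\eqref{eq:tradeoff} is an equality. Let $N\to\infty$ with
  $n_1/n_2\to\zeta:=1+\sqrt d$. Since $d-1=\zeta^2-2\zeta$, we obtain
  \begin{align*}
    A(\sg)\to\frac{\zeta(\zeta+d-1)}{\zeta^2+d-1}=\frac\zeta2.
  \end{align*}

  For general $\epsilon$, let $\nu_c:=n_c/N$ and $\theta:=\nu_1$. By
  concavity and symmetry, some optimal prior is constant on each class.
  Lemma~\ref{lmm:overlaps} then gives
  \begin{align*}
    \alpha&=\epsilon+(1-\epsilon)\|\nu\|^2,\\
    \beta&=\max_{\mu}\sum_{c,c',y}
    \min\{\nu_{c'}\mu_cw_y(c),\;\nu_c\mu_{c'}w_y(c')\},
  \end{align*}
  where $\mu$ ranges over probability distributions on the classes.
  These expressions are continuous in
  $(\theta,\epsilon)\in[1/d,1)\times[0,1]$, and every rational $\theta$
  is realized by a channel.

  Fix $\alpha\in[1/d,1)$. Increase $\theta$ from $1/d$ until
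  $\|\nu\|^2=\alpha$, keeping
  $\epsilon=(\alpha-\|\nu\|^2)/(1-\|\nu\|^2)$. At the start the uniform
  $\mu$ is optimal by symmetry, so $\beta=\alpha$. At the end
  $\epsilon=0$, so $\beta=\theta$ lies on the upper boundary of
  $\mathcal{R}_d$. By continuity, $\beta$ takes all intermediate
  values, which proves the density.
\end{proof}

Dropping the second term in Eq.~\eqref{eq:tradeoff} removes the
dependence on the number of outcomes.

\begin{cor}[Unrestricted dimension]
  \label{cor:free}
  Over all c-q channels of finite dimension, the closure of the set of
  pairs $(\alpha(\sg),\beta(\sg))$ is the region
  $0\le\alpha\le\beta\le\sqrt\alpha$.
\end{cor}

\begin{proof}
  Theorem~\ref{thm:tradeoff} gives $V^2\le NU$ for every measurement,
  so $\beta(\sg)^2\le\alpha(\sg)$ by Eq.~\eqref{eq:transfer}.
  Conversely, any point with $0<\alpha\le\beta<\sqrt\alpha$ belongs to
  $\mathcal{R}_d$ for large $d$, and Corollary~\ref{cor:commuting}
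  applies.
\end{proof}

For a general channel of dimension $d$, we cannot assume that an
optimal measurement has only $d$ outcomes. The next theorem replaces
the number of outcomes with the leakage, at a small price.

\begin{thm}[General case]
  \label{thm:general}
  For any c-q channel $\sg\in\mathcal{C}(\M,\HH)$ and any
  $L\ge L(\sg)$, one has
  \begin{align}
    \label{eq:general}
    A(\sg)\le\frac12\left(1+\sqrt{L+\frac14\ln L+\frac83}\right).
  \end{align}
  In particular, for any $d\ge2$, the supremum $A_d$ of the gain over
  all $d$-dimensional c-q channels satisfies
  \begin{align}
    \label{eq:Ad}
    0\le A_d-\frac{1+\sqrt d}2\le\frac{3\ln d+32}{48\sqrt d}.
  \end{align}
\end{thm}

\begin{proof}
  Let $\ms$ attain $\Gu(\sg)$, let $p$ be a prior with $\Phi(p)=V$, and
  set $x:=Vp$. Then $\sum_ix_i=V$ and $\Phi(x)=V^2$. The numbers
  \begin{align}
    \label{eq:delta}
    \delta(i,j):=a(i,j)-2\phi_x(i,j)+x_ix_j
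  \end{align}
  therefore sum to $NU-V^2$. Writing $(\cdot)_+$ for the positive part,
  define
  \begin{align*}
    q_i:=(1-2x_i)_+,\qquad
    r_i:=\begin{cases}
      1 & \textrm{if } x_i\le1/2,\\
      (1-x_i)_+/x_i & \textrm{otherwise.}
    \end{cases}
  \end{align*}
  Both lie in $[0,1]$, and $r_i$ is a non-increasing function of $x_i$.
  Since $q_i+x_ir_i=(1-x_i)_+$, we have
  \begin{align}
    \label{eq:linear}
    \sum_iq_i+\sum_ix_ir_i\ge N-V.
  \end{align}

  We claim that
  \begin{align}
    \label{eq:split}
    \delta(i,j)\ge a(i,j)\,q_iq_j+x_ix_j\min\{r_i,r_j\}^2.
  \end{align}
  Assume $x_i\ge x_j$, so that the minimum is $r_i$. If $x_i\le1/2$,
  the second bound in Eq.~\eqref{eq:pair} gives
  $\delta(i,j)\ge a(i,j)q_i+x_ix_j$, which suffices. If $x_i>1/2$, then
  $q_i=0$ and $1/x_i-2<0$. The two bounds in Eq.~\eqref{eq:pair} then
  give
  \begin{align*}
    \delta(i,j)\ge\left(\frac1{x_i}-2\right)\phi_x(i,j)+x_ix_j
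    \ge\frac{x_j}{x_i}(1-x_i)^2\ge x_ix_jr_i^2.
  \end{align*}
  This proves Eq.~\eqref{eq:split}. We now sum its two terms
  separately, for an arbitrary $\eta\in(0,V]$.

  For the first term, equip the set
  \begin{align*}
    Z:=\left\{(y,s)\;\Big|\;y\in\Y,\;0\le s<\max_mw_y(m)\right\}
  \end{align*}
  with counting measure in $y$ and Lebesgue measure in $s$. Its total
  measure is at most $L$. Let $h(y,s)$ be the sum of the $q_i$ for
  which $s<w_y(i)$. Then $\int_Zh=\sum_iq_i$, and
  $h^2\ge2\eta h-\eta^2$ yields
  \begin{align}
    \label{eq:first}
    \sum_{i,j}a(i,j)\,q_iq_j=\int_Zh^2\ge2\eta\sum_iq_i-\eta^2L.
  \end{align}

  For the second term, divide $[0,V]$ into consecutive intervals of
  lengths $x_i$, in non-increasing order of $r_i$. Let $r(s):=r_i$ on
  the interval associated with $i$. Then
  \begin{align*}
    \sum_ix_ir_i=\int_0^Vr(s)\,ds,\qquad
    \sum_{i,j}x_ix_j\min\{r_i,r_j\}^2=\int_0^V2s\,r(s)^2\,ds.
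  \end{align*}
  For $0\le r\le1$, the quantity $2\eta r-2sr^2$ is at most $2\eta-2s$
  if $s\le\eta/2$, and at most $\eta^2/(2s)$ otherwise. Integrating
  over $s$, we find
  \begin{align}
    \label{eq:second}
    \sum_{i,j}x_ix_j\min\{r_i,r_j\}^2\ge2\eta\sum_ix_ir_i
    -\eta^2\left(\frac34+\frac12\ln\frac{2V}\eta\right).
  \end{align}

  Combining Eqs.~\eqref{eq:linear}--\eqref{eq:second} gives
  \begin{align*}
    NU-V^2\ge2\eta(N-V)
    -\eta^2\left(L+\frac34+\frac12\ln\frac{2V}\eta\right).
  \end{align*}
  Take $D:=L+\frac14\ln L+\frac83$ and $\eta:=V/(1+\sqrt D)$. Since
  $L\ge1$, we have $D\le4L$ and hence $2V/\eta\le6\sqrt L$. As
  $\frac34+\frac12\ln6<\frac53$, the last bracket is at most $D-1$.
  Lemma~\ref{lmm:ratio} and Eq.~\eqref{eq:transfer} now prove
  Eq.~\eqref{eq:general}.

  The upper bound in Eq.~\eqref{eq:Ad} follows by taking $L=d$ and
  using $\sqrt{d+c}\le\sqrt d+c/(2\sqrt d)$. The lower bound is
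  contained in Corollary~\ref{cor:commuting}.
\end{proof}

One might expect that the logarithm in Eq.~\eqref{eq:general} can be
removed. It cannot, and even its coefficient is exact.

\begin{thm}[Logarithmic correction]
  \label{thm:log}
  As $L\to\infty$, the supremum of the gain over c-q channels of any
  finite dimension with leakage at most $L$ is given by
  \begin{align*}
    \sup_{L(\sg)\le L}A(\sg)=\frac{1+\sqrt L}2+\frac{\ln L}{16\sqrt L}
    +O\left(\frac1{\sqrt L}\right).
  \end{align*}
  The same holds if the supremum is restricted to commuting channels.
\end{thm}

\begin{proof}
  The upper bound follows from Eq.~\eqref{eq:general}. For the lower
  bound we may take $L\ge3$ to be an integer, since rounding affects
  only the error term.

  Let $x_0:=0$ and $x_t:=1-1/(2t)$ for $t=1,\dots,n$, with $n$ to be
  chosen later. Consider the commuting channel with $n$ values encoded
  as
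  \begin{align*}
    \sg(t):=\frac1{x_t}\sum_{y=1}^t(x_y-x_{y-1})\,|y\rangle\langle y|,
  \end{align*}
  and $L-2$ further values encoded in $L-2$ further basis vectors. Its
  leakage is
  \begin{align*}
    L-2+\sum_{y=1}^n\frac{x_y-x_{y-1}}{x_y}\le L-1+2(x_n-x_1)\le L.
  \end{align*}

  Let $\ms$ be the basis measurement. Give weight $x_t$ to value $t$,
  and weight zero to the further values. For $s\le t\le n$ one has
  \begin{align*}
    a(s,t)=x_s/x_t,\qquad\phi_x(s,t)=x_s.
  \end{align*}
  Let $H:=\sum_{t=1}^n1/t$ and $X:=\sum_{t=1}^nx_t=n-H/2$. Then
  \begin{align*}
    \Phi(x)&=\sum_{s,t=1}^n
    \left(1-\frac1{2s}-\frac1{2t}+\frac1{2\max\{s,t\}}\right)\\
    &=n^2-nH+X=X^2+X-\frac{H^2}4.
  \end{align*}
  By the Cauchy--Schwarz inequality, $H^2\le2n\le4X$. Hence the payoff
  $W:=\Phi(x)/X$ of the prior $x/X$ satisfies $X\le W\le X+1$.

  Define $\delta$ from these weights as in Eq.~\eqref{eq:delta}. For
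  $s\le t\le n$,
  \begin{align*}
    \delta(s,t)=\frac{x_s}{x_t}(1-x_t)^2\le\frac1{4t^2},
  \end{align*}
  so $\sum_{s,t=1}^n\delta(s,t)\le\sum_{t=1}^n(2t-1)/(4t^2)\le H/2$.
  Each further value adds $1$ to $NU$. With $E:=L-2+H/2$, it follows
  that
  \begin{align*}
    NU\le2WX-X^2+E\le W^2+E,\qquad N=X+E\ge W+E-1.
  \end{align*}

  Choose the least $n$ for which $X\ge\sqrt L$. Then $W=\sqrt L+O(1)$
  and $H=\frac12\ln L+O(1)$. Thus $E=L+\frac14\ln L+O(1)$ and
  $W=\sqrt E+O(1)$, and we obtain
  \begin{align*}
    \frac WU&\ge\frac{W(W+E-1)}{W^2+E}\\
    &=\frac{W^2}{W^2+E}
    +\frac{E-1}{2\sqrt E}\left(1-\frac{(W-\sqrt E)^2}{W^2+E}\right)\\
    &=\frac{1+\sqrt E}2+O\left(\frac1{\sqrt L}\right).
  \end{align*}

  Finally, replace each value by $\ell$ copies encoded in the same
  state, and share its probability equally among them. The leakage does
  not change, while $W$ and $U$ are multiplied by $\ell$. The gain of
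  the new channel is at least $(\ell W+1)/(\ell U+1)$, which tends to
  $W/U$ as $\ell\to\infty$. Expanding $\sqrt E$ completes the proof.
\end{proof}

\subsection{The qubit case}
\label{sec:qubit}

For qubits, the gap in Eq.~\eqref{eq:Ad} can be closed. We use the
following result of Dall'Arno, Buscemi, and Koshiba (Corollary~1 of
Ref.~\cite{DBK22}): for any qubit c-q channel, the uniform guesswork is
attained by a measurement with two outcomes, which are a numbering and
its reverse. Such a measurement is what the algorithms of
Refs.~\cite{DBK21, AND23} search for.

\begin{cor}[Adversarial gain of qubit c-q channels]
  \label{cor:qubit}
  For any finite set $\M$, any two-dimensional Hilbert space $\HH$, and
  any c-q channel $\sg\in\mathcal{C}(\M,\HH)$, one has
  \begin{align}
    \label{eq:qubit}
    \Gu(\sg)\le\Gm(\sg)\le
    \frac{N+2+\sqrt{N\left(4\Gu(\sg)-N-2\right)}}4,
  \end{align}
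  as well as
  \begin{align}
    \label{eq:constants}
    \Gm(\sg)\le\frac{1+\sqrt2}2\,\Gu(\sg),\qquad
    \Gm(\sg)\le\Gu(\sg)+\frac N{16}.
  \end{align}
  Neither constant in Eq.~\eqref{eq:constants} can be lowered, and the
  closure of the set of pairs $(\alpha(\sg),\beta(\sg))$ over qubit
  channels is $\mathcal{R}_2$.

  Moreover, any two-outcome measurement attaining $\Gu(\sg)$ can be
  followed by a randomized choice of numbering such that, for every
  value $m$, the expected number of queries satisfies all three upper
  bounds.
\end{cor}

\begin{proof}
  Let $\ms$ be a two-outcome measurement attaining $\Gu(\sg)$. For
  $k=2$, Eq.~\eqref{eq:tradeoff} reads $(2V-N)^2\le N(2U-N)$.
  Substituting $U=2\Gu(\sg)-1$ shows that $(V+1)/2$ satisfies the upper
  bound in Eq.~\eqref{eq:qubit}. It satisfies the first bound in
  Eq.~\eqref{eq:constants} by the last claim of
  Theorem~\ref{thm:tradeoff}, and the second one because
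  \begin{align*}
    V-U\le\frac{(N-V)(2V-N)}N\le\frac N8.
  \end{align*}
  Since $\Gu(\sg)\le\Gm(\sg)\le(V+1)/2$, the inequalities follow.

  Corollary~\ref{cor:commuting} with $d=2$ gives the joint range and
  the optimality of the first constant. The second constant is attained
  whenever $4$ divides $N$, by encoding $3N/4$ values in $|0\rangle$
  and the others in $|1\rangle$. Indeed, in that case $V=3N/4$ and
  $U=5N/8$.

  For the last claim, consider the finite zero-sum game in which Alice
  chooses $m$ and Bob chooses a numbering for each outcome of $\ms$. By
  von Neumann's minimax theorem, Bob has a mixed strategy whose cost is
  at most $\max_pG(p,\sg|\ms)=(V+1)/2$ for every $m$.
\end{proof}

Thus the uniform prior guarantees Alice a fraction
$2(\sqrt2-1)>0.828$ of the maximin guesswork of any qubit channel. The
example in the Introduction attains the additive bound.

The uniform qubit problem is solved in Refs.~\cite{Dal23, AND23} for
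all balanced cost functions, such as those for which
$\gamma(t)+\gamma(N+1-t)$ is constant. No bound on the gain that is
independent of $N$ holds in that generality. Let $N=2n$, and let the
cost be $0$ if $t\le n$ and $1$ otherwise. Encode $n$ values in
$|0\rangle$, another $n-1$ values in $|1\rangle$, and the last value in
$\epsilon|0\rangle\langle0|+(1-\epsilon)|1\rangle\langle1|$, where
$0<\epsilon<1$. Under the uniform prior, the minimum cost is
$\epsilon/N$. Now give probability $\epsilon/(1+n\epsilon)$ to each of
the first $n$ values, and the rest to the last value. Outcome $0$ then
leaves $n+1$ equally likely candidates, and the minimum cost is
$\epsilon/(1+n\epsilon)$. The ratio of the two costs tends to $N$ as
$\epsilon\to0$.

\section{Conclusion and outlooks}
\label{sec:conclusion}

We have quantified what Alice gains by choosing the prior when the cost
is the number of queries. We found i) the optimal factor
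$(1+\sqrt d)/2$ for qubit channels and for commuting channels, ii) the
closure of the joint range of the normalized guessworks for those two
classes and for channels of unrestricted dimension, and iii) the
optimal factor for all $d$-dimensional channels, up to an additive
error that vanishes as $d$ grows.

We have not determined $A_d$ exactly for $d\ge3$, and we conjecture
that it equals $(1+\sqrt d)/2$. By Corollary~\ref{cor:commuting}, a
counterexample would have to be a channel whose uniform guesswork is
not attained by any projective measurement. By Theorem~\ref{thm:log}, a
proof would have to use more about the dimension than the bound
$L(\sg)\le d$.

The pairwise formula of Lemma~\ref{lmm:overlaps} is specific to a
linear cost. It would be interesting to find the optimal factor for the
other moments of the number of queries, and to characterize the cost
functions for which the gain is bounded in terms of the dimension
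alone.

\end{document}
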